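\documentclass[10pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Dz}{\mathbf{D}_0}
\newcommand{\Fb}{\mathbf{F}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Nb}{\mathbf{N}}
\newcommand{\Ob}{\mathbf{O}}
\newcommand{\Pb}{\mathbf{\Pi}}
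\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Ss}{\mathbf{S}}
\newcommand{\Tb}{\mathbf{T}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Qq}{\mathcal{Q}}
\newcommand{\Pa}{\mathit{Pa}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eff}{P(\yb\mid\hat{\xb})}

\tikzset{
  vtx/.style={circle,draw,inner sep=1.2pt,minimum size=5.5mm,font=\footnotesize},
  dir/.style={-{Stealth[length=2mm]},thin}
}

\title{The least width of an identification formula\\ and the cost of evaluating interventional queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
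\maketitle

\begin{abstract}
\noindent The cost of evaluating an identification formula is exponential in its \emph{width}, the
number of summation indices that are open at the same time, and removing summations can increase it.
We determine from the causal diagram the least width $\omega$ of a formula for any identifiable
query $\eff$, in semi-Markovian models with finite state spaces and a positive observational
distribution. The minimum ranges over all formulas that are valid for all state spaces, with
arbitrary functions allowed, and it is attained with products, ratios and sums. Two further results
show that $\omega$ governs the cost of the query when marginal probabilities are given as inputs.
For a fixed query on variables with $d$ values, the smallest circuit that treats the values
symmetrically has size $\Theta(d^{\omega})$ as $d$ grows. Without symmetry, and assuming
$\mathrm{FPT}\neq\mathrm{W}[1]$, a recursively enumerable class of queries can be evaluated exactly
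in polynomial time, by a deterministic algorithm that chooses its marginal probabilities before
reading them, if and only if $\omega$ is bounded on the class.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Given a causal diagram $G$, the ID algorithm decides whether the effect $\eff$ of an intervention is
determined by the observational distribution, and writes a formula for it when it is
\cite{tianpearl2003,shpitserpearl2006,huangvaltorta2006}. That formula is one of many. The
distributions compatible with $G$ satisfy conditional independences and further equalities, such as
the Verma constraint \cite{vermapearl1990}, so that very different expressions can agree on all of
them. Whoever has to compute the effect wants the cheapest of these expressions.

The cost comes from the summations. If every variable has $d$ values, a subexpression with $k$ free
indices is a table with $d^k$ entries, and we call the largest such $k$ the \emph{width} of the
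formula. Tikka and Karvanen \cite{tikkakarvanen2017}, and then Lodato, Hiranandani and Iyer
\cite{lodato2026} (LHI), gave procedures that remove summations one at a time. To see how this
affects the cost, consider the query $P(y\mid\hat x)$ on the following graph, drawn for $r=3$, with
the order $s_1<\dots<s_r<x<t_1<\dots<t_r<y$.
\begin{center}
\begin{tikzpicture}[x=1.5cm,y=1cm]
\foreach \i in {1,2,3}{
  \node[vtx] (s\i) at (\i,1) {$s_\i$};
  \node[vtx] (t\i) at (\i,0) {$t_\i$};
  \draw[dir] (s\i)--(t\i);}
\node[vtx] (x) at (4,1) {$x$}; \node[vtx] (y) at (4,0) {$y$};
\draw[dir] (t1)--(t2); \draw[dir] (t2)--(t3); \draw[dir] (t3)--(y); \draw[dir] (x)--(y);
\draw[dir] (s3)--(x); \draw[dir] (s2) to[bend left=28] (x); \draw[dir] (s1) to[bend left=36] (x);
\end{tikzpicture}
\end{center}
ID returns, with $t_0$ omitted,
\begin{equation}\label{eq:ex-id}
  P(y\mid\hat x)=\sum_{s_1,t_1,\dots,s_r,t_r}P(y\mid x,t_r)\prod_{i=1}^r P(s_i)\,P(t_i\mid t_{i-1},s_i),
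\end{equation}
which has width $3$ once the sums are nested along the chain. LHI eliminates $t_r,\dots,t_1$ and stops
at
\begin{equation}\label{eq:ex-lhi}
  P(y\mid\hat x)=\sum_{s_1,\dots,s_r}P(y\mid x,s_1,\dots,s_r)\prod_{i=1}^rP(s_i).
\end{equation}
Half of the summations are gone, and the largest table has grown from $d^3$ to $d^r$ entries. The
adjustment $\sum_{t_r}P(t_r)P(y\mid x,t_r)$ has width $1$. In other graphs the width is reduced by
summing over variables that the output of ID does not mention (Example~\ref{ex:stages}).

Upper bounds on the cost are known. Shpitser, Richardson and Robins \cite{srr2011} combine ID with
variable elimination, and Tikka and Karvanen \cite{tikkakarvanen2018} project variables out of the
graph before running ID. Dechter, Raichev, Ihler and Tian \cite{dechter2025} bound the cost of a given
formula by its treewidth and hypertree width, and suggest these widths as a criterion for choosing
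among formulas. To know that a choice is the best one, however, one must exclude every other valid
expression. A difficulty of the same kind appears in \cite{lodato2026}, where completeness is relative
to two rewriting steps, and other steps, including those based on Verma constraints, are left open.

We define a number $\omega$ from the graph and the query (Definition~\ref{def:plan}) and prove three
results. They concern identifiable unconditional queries, in semi-Markovian models with finite state
spaces and positive $P$, and they treat the marginal probabilities of $P$ as given inputs.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item The least width of a formula that is valid for all state spaces is exactly $\omega$, even if
  arbitrary functions may be used in it (Theorem~\ref{thm:main}). An optimal formula can be found in
  time $n^{O(\omega+1)}$ on a graph with $n$ vertices.
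\item For all sufficiently large $d$, the smallest circuit for the query that is invariant under
  relabelling of the values, apart from one reference value of each variable, has size between
  $(d-1)^\omega$ and $O(n^3d^\omega)$ (Theorem~\ref{thm:main}).
\item If $\mathrm{FPT}\neq\mathrm{W}[1]$, a recursively enumerable class of queries has an exact,
  deterministic, polynomial-time algorithm that lists in advance the marginal probabilities it will
  read if and only if $\omega$ is bounded on the class (Theorem~\ref{thm:dich}).
\end{enumerate}

Treewidth plays this role for constraint satisfaction \cite{gss2001,grohe2007}, for ordinary
probabilistic inference \cite{chandrasekaran2008}, and for symmetric circuits that count homomorphisms
\cite{dawarpagoseppelt2026}. Those results do not apply directly, for two reasons. A marginal
probability already contains sums of unbounded treewidth, which the formula receives for free; and the
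formula has to be correct only on the distributions compatible with $G$. The number $\omega$ is
accordingly a treewidth in which some large parts of the graph need not be decomposed, as in the
hybrid parameters of \cite{eiben2021}, and the main work is to show that no other part can be obtained
cheaply from the marginals.

Section~\ref{sec:setting} defines $\omega$. Section~\ref{sec:obstruction} finds a combinatorial
obstruction when $\omega$ is large, and Section~\ref{sec:cancel} builds the models used in all the
lower bounds. Section~\ref{sec:algo} states the procedure, Sections~\ref{sec:sc} and~\ref{sec:dich}
prove the two theorems, and Section~\ref{sec:concl} concludes.

\section{Setting, derivations and plans}
\label{sec:setting}

This section defines the formulas that we compare and the graphical quantity that measures them.

The diagram $G$ is acyclic, with directed and bidirected edges on a set $\Vb$ of $n$ variables, and
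$<$ is a topological order. In a \emph{model} of $G$, each bidirected edge stands for a latent parent
of its two ends, the latent variables are independent, and each $v\in\Vb$ is drawn from a
\emph{mechanism} $\theta_v$, a distribution given its observed and latent parents. All variables take
finitely many values, and the distribution $P$ of $\Vb$ is positive. Every observed variable has a
\emph{reference value}, which is the value in the query for the variables of $\Xb\cup\Yb$ and is
arbitrary for the others. A \emph{cell} is a marginal probability $P(\ab)$, where $\ab$ assigns values
to any subset of $\Vb$.

\begin{definition}\label{def:formula}
An \emph{index} is a symbol ranging over the values of one variable; a variable may have several
indices. A \emph{formula} is built from cells, whose arguments are indices or reference values, by
applying arbitrary real functions of finitely many arguments and by summing over free indices. Its
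\emph{width} is the largest number of free indices of a subformula. It \emph{identifies} the query if
it has no free index and equals $\eff$ in every model, whatever the state spaces.
\end{definition}

We write $\Pa(\Tb)$ for the set of observed parents of members of $\Tb\subseteq\Vb$, and $Q[\Tb]$ for the
expectation of $\prod_{v\in\Tb}\theta_v$ over the latent variables. This is a positive function of
$\Tb\cup\Pa(\Tb)$, with $Q[\Vb]=P$, and it obeys two rules \cite{tianpearl2003}:
\begin{enumerate}[label=(Q\arabic*),leftmargin=*]
\item $\sum_vQ[\Tb]=Q[\Tb\setminus\{v\}]$ if $v\in\Tb$ has no child in $\Tb$;
\item $Q[\Tb\cup\Tb']=Q[\Tb]\,Q[\Tb']$ if $\Tb$ and $\Tb'$ are disjoint and no bidirected edge joins them.
\end{enumerate}
Let $\Db$ consist of $\Yb$ and its ancestors in $G[\Vb\setminus\Xb]$, and let $\Ss:=\Db\setminus\Yb$. Then
$\Pa(\Db)\subseteq\Db\cup\Xb$ and $\eff=\sum_{\Ss}Q[\Db]$.

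A \emph{piece} is a union, possibly empty, of c-components of $G[\Db]$, that is, of its connected
components under bidirected edges. A variable $s\in\Ss$ \emph{occurs} in a piece $\Ab$ if
$s\in\Ab\cup\Pa(\Ab)$. The \emph{boundary} $\partial\Ab$ is the set of variables of $\Ss$ that occur both
in $\Ab$ and in $\Db\setminus\Ab$. The \emph{table} of the piece is
\[
  K_{\Ab}:=\sum_{(\Ab\cap\Ss)\setminus\partial\Ab}Q[\Ab],
\]
taken at $\xb$ and $\yb$. It is a function of $\partial\Ab$, and $K_{\Db}=\eff$. If $\Ab$ is the disjoint
union of pieces $\Ab_1,\dots,\Ab_r$, then $\partial\Ab\subseteq\bigcup_i\partial\Ab_i$, and (Q2) gives the
usual step of variable elimination,
\begin{equation}\label{eq:merge}
  K_{\Ab}=\sum_{(\bigcup_i\partial\Ab_i)\setminus\partial\Ab}\ \prod_iK_{\Ab_i}.
\end{equation}
A table can also be extracted from $P$ as a whole.

\begin{definition}\label{def:deriv}
A \emph{derivation} of a piece $\Ab$ reduces $\Vb$ to $\Ab$ by steps of two kinds. A \emph{sum step}
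deletes a vertex that has no child in the current set. A \emph{split step} deletes a set that has no
bidirected edge to the rest of the current set. If $\Rb$ is the set of all vertices deleted by split
steps, the \emph{charged} variables are those of
\[
  \partial\Ab\ \cup\ \bigl(\Pa(\Rb)\setminus(\Rb\cup(\Ab\cap\Yb))\bigr).
\]
We write $\lambda(\Ab)$ for the least number of charged variables in a derivation of $\Ab$, and
$\lambda(\Ab)=\infty$ if there is no derivation.
\end{definition}

Apart from the boundary, a variable is thus charged when it is summed, in a sum step or in $K_\Ab$, and
has a child whose factor is divided out. The other summations will be absorbed by the cells. This
parallels the insertions of \cite{tikkakarvanen2017,lodato2026}, where a summation disappears provided
the terms that are divided out do not depend on its variable.

\begin{definition}\label{def:plan}
A \emph{plan} for a piece is a finite rooted tree labelled by pieces, with that piece at the root, in
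which the children of every inner node partition it. A leaf $\Ab$ costs $\lambda(\Ab)$, an inner node
with children $\Ab_1,\dots,\Ab_r$ costs $|\bigcup_i\partial\Ab_i|$, and the plan costs the maximum over its
nodes. The \emph{width of the query}, $\omega$, is the least cost of a plan for $\Db$.
\end{definition}

The query is identifiable exactly when every c-component of $G[\Db]$ has a derivation
\cite{shpitserpearl2006,huangvaltorta2006}. We assume this from now on, so that $\omega$ is finite.
Once the leaves are chosen, the rest of a plan is supplied by a tree decomposition.

\begin{lemma}\label{lem:tw}
Let a piece with empty boundary be partitioned into pieces $\Bb_1,\dots,\Bb_r$, and let $J$ be the graph
on $\bigcup_i\partial\Bb_i$ in which two variables are adjacent when they lie in a common $\partial\Bb_i$.
The piece has a plan with leaves $\Bb_1,\dots,\Bb_r$ whose inner nodes cost at most $\tw(J)+1$.
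\end{lemma}

\begin{proof}
Root an optimal tree decomposition of $J$. Each clique $\partial\Bb_i$ lies in a bag; attach $\Bb_i$ as a
leaf below it. Label every node by the union of the $\Bb_i$ below it, and discard nodes with none. A
variable on the boundary of a child of a node $t$ lies in the bag of $t$: this is clear if the child is a
leaf, and otherwise the variable lies in a bag inside the subtree of that child and in a bag outside it.
\end{proof}

\begin{example}[the napkin and the front door]\label{ex:small}
In the napkin graph $w\to z\to x\to y$, $x\leftrightarrow w\leftrightarrow y$, we have $\Db=\{y\}$. The only
derivation splits off $z$, sums $w$ and splits off $x$. It charges $w$, so $\omega=1$. In the front-door
graph $x\to z\to y$, $x\leftrightarrow y$, the piece $\Db=\{z,y\}$ has no derivation. The piece $\{z\}$ costs
$1$, while $\{y\}$ is derived only by splitting off $z$ and summing $x$, which charges both. Hence
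$\omega=2$.
\end{example}

\begin{example}[summations that ID does not write]\label{ex:stages}
Consider $r$ stages, with treatments $x_1,\dots,x_r$ and outcome $t_r$. Stage $j$ has the edges
$t_{j-1}\to x_j\to t_j$, $t_{j-1}\to t_j$ and $z_j\to x_j$, with $t_0$ omitted, and $p$ further variables,
each a parent of $z_j$ and of $t_j$. The term of $t_j$ in the output of ID has at least $p$ indices, and
$z_j$ does not occur in that output. Let $\Ab_j$ consist of $t_j$ and its $p$ further parents. Splitting
off everything outside $\Ab_j\cup\{z_j\}$ and summing $z_j$ charges at most $t_{j-1}$, $t_j$ and $z_j$.
Hence $\omega\le3$ for all $p$ and $r$, in agreement with the formula
\[
  P(t_r\mid\hat x_1,\dots,\hat x_r)=\sum_{t_1,\dots,t_{r-1}}\ \prod_{j=1}^r\ \sum_{z_j}P(z_j)\,P(t_j\mid t_{j-1},x_j,z_j).
\]
\end{example}

\begin{example}[small terms and large width]\label{ex:tw}
Let $J$ be a graph without isolated vertices. Make its vertices parents of a treatment $x$, and give
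each edge of $J$ an outcome whose parents are its two ends and $x$. Then $\Ss$ is the vertex set of $J$,
and every single vertex of $\Db$ has $\lambda\le2$, so $\omega\le\tw(J)+1$ by Lemma~\ref{lem:tw}.
Conversely, every variable of $\Ss$ that occurs in a leaf of a plan is charged: if the leaf contains an
outcome, $x$ must be split off, and otherwise the variable lies on the boundary. These variables at the
leaves, and the sets $\bigcup_i\partial\Ab_i$ at the inner nodes, are the bags of a tree decomposition of
$J$. Thus $\omega=\tw(J)+1$, although no term of the output of ID has more than two indices. Since a plan
with its derivations is a certificate, and treewidth is NP-hard \cite{arnborg1987}, deciding $\omega\le k$
is NP-complete when $k$ is part of the input.
\end{example}

\section{The obstruction to a plan}
\label{sec:obstruction}

A lower bound needs a witness to the absence of a plan. Fix $k\ge0$ and call a piece \emph{cheap} if
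$\lambda\le k$; the empty piece is cheap. We shall see that, when $\omega>k$, every choice of at most $k$
variables leaves a part of $\Db$ that is not cheap, and that these parts can be chosen consistently.

Let $H$ be the multigraph on $\Db$ whose edges are the bidirected edges of $G[\Db]$ and the directed edges
of $G[\Db]$ with tail in $\Ss$. The \emph{carrier} of an edge of $G$ is its latent variable if it is
bidirected, and its tail otherwise. For $\Fb\subseteq\Vb$, let $H_\Fb$ be $H$ without the edges carried by
$\Fb$. The \emph{blocks of $\Fb$} are the connected components of $H_\Fb$. Every block of $\Fb$ is a piece
with boundary in $\Fb$, and every piece with boundary in $\Fb$ is a union of blocks of $\Fb$. We write
$\delta(\Ab):=|\partial\Ab|$.

\begin{lemma}\label{lem:hered}
If $\Ab$ is cheap, and $\Ab'\subseteq\Ab$ is a piece with $\delta(\Ab')\le\delta(\Ab)$, then $\Ab'$ is cheap.
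\end{lemma}

\begin{proof}
Take a derivation of $\Ab$ with charged set $\Fb$, $|\Fb|\le k$, and continue it by splitting off
$\Ab\setminus\Ab'$. Let $v\notin\partial\Ab'$ be charged in the new derivation. Either $v$ was deleted by a
sum step, and lies outside $\Ab\cup\Pa(\Ab)$, or $v\in\Ab'\cap\Ss$ and $v$ occurs only in $\Ab'$. In both
cases $v\notin\partial\Ab$ and $v$ has no child in $\Ab\setminus\Ab'$, so that $v$ was already charged. The
new charged set therefore lies in $(\Fb\setminus\partial\Ab)\cup\partial\Ab'$, which has at most $k$ elements.
\end{proof}

\begin{lemma}\label{lem:submod}
If $\Nb$ is the disjoint union of pieces $\Nb_1,\dots,\Nb_r$ and $\Zb$ is a piece, then
\[
  \Bigl|\bigcup_i\partial(\Nb_i\cap\Zb)\Bigr|+\delta(\Nb\cup\Zb)\ \le\ \Bigl|\bigcup_i\partial\Nb_i\Bigr|+\delta(\Zb).
\]
\end{lemma}

\begin{proof}
We compare the contributions of one $s\in\Ss$, and may assume that $s$ is not counted twice on the right.
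If $s$ lies in no $\partial\Nb_i$, it occurs only inside one $\Nb_i$ or only outside $\Nb$. It can then be
counted only in the first, or respectively the second, term on the left, and only if $s\in\partial\Zb$. If
$s\notin\partial\Zb$, it occurs only inside $\Zb$ or only outside $\Zb$. It can then be counted only in the
first, or respectively the second, term on the left, and only if it lies in some $\partial\Nb_i$.
\end{proof}

The connected components of $H$ have empty boundary. If $\omega>k$, one of them therefore has no plan of
cost at most $k$. The next result is the analogue for plans of the duality theorem of Seymour and Thomas
\cite{seymourthomas1993}, and its proof follows the method of \cite{amini2009,mazoit2013}, with
Lemma~\ref{lem:hered} taking care of the leaves.

\begin{proposition}[The obstruction]\label{prop:haven}
Let a component $\Dz$ of $H$ have no plan of cost at most $k$. Then one can choose, for every
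$\Fb\subseteq\Vb$ with $|\Fb|\le k$, a block $\beta(\Fb)\subseteq\Dz$ of $\Fb$ that is not cheap, so that
$\Fb\subseteq\Fb'$ implies $\beta(\Fb')\subseteq\beta(\Fb)$.
\end{proposition}

\begin{proof}
All pieces in this proof lie in $\Dz$, and $\bar\Ab:=\Dz\setminus\Ab$, so that
$\partial\bar\Ab=\partial\Ab$. Call a family $\Cc$ of pieces \emph{hereditary} if $\Ab\in\Cc$,
$\Ab'\subseteq\Ab$ and $\delta(\Ab')\le\delta(\Ab)$ imply $\Ab'\in\Cc$. A piece is \emph{built from} $\Cc$ if
it has a plan with leaves in $\Cc$ and inner nodes of cost at most $k$. The cheap pieces form a hereditary
family from which $\Dz$ is not built. Extend it to a maximal family $\Cc$ with these two properties.

We claim that any two pieces outside $\Cc$ with $\delta\le k$ intersect. Suppose that $\Ab$ and $\Bb$ are
disjoint, and shrink each until it is minimal among the pieces outside $\Cc$ with $\delta\le k$. Both are
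nonempty. The family $\Cc\cup\{\Ab\}$ is hereditary, so $\Dz$ is built from it, by a plan in which exactly
one leaf is $\Ab$. Let $\Dz=\Nb_0\supseteq\dots\supseteq\Nb_t=\Ab$ be the path to this leaf. The piece
$\bar\Nb_{j+1}$ is the disjoint union of $\bar\Nb_j$ and the siblings of $\Nb_{j+1}$, and this partition
costs no more than the node $\Nb_j$. By induction from $\bar\Nb_0=\emptyset$, the piece $\bar\Ab$ is built
from $\Cc$. So is $\bar\Bb$.

Choose a piece $\Zb$ with $\Ab\subseteq\Zb\subseteq\bar\Bb$ and $\delta(\Zb)$ least; then $\delta(\Zb)\le k$.
Every node $\Nb$ of the plan for $\bar\Bb$ has $\delta(\Nb\cup\Zb)\ge\delta(\Zb)$. By Lemma~\ref{lem:submod},
intersecting all nodes with $\Zb$ increases neither the cost of an inner node nor, taking $r=1$, the
boundary size of a leaf. Since $\Cc$ is hereditary, $\Zb$ is built from $\Cc$. In the same way, intersecting
the plan for $\bar\Ab$ with $\bar\Zb$ shows that $\bar\Zb$ is built from $\Cc$. Then so is $\Dz$, and this
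contradiction proves the claim.

If $|\Fb|\le k$, the blocks of $\Fb$ partition $\Dz$ at a cost of at most $k$, so one of them is not in $\Cc$.
By the claim it is unique, and we call it $\beta(\Fb)$. For $\Fb\subseteq\Fb'$, the block $\beta(\Fb')$ lies
in a block of $\Fb$ and meets $\beta(\Fb)$, so it lies in $\beta(\Fb)$.
\end{proof}

\section{Cancellation}
\label{sec:cancel}

We now build models in which a block that is not cheap contributes to the causal effect but cancels from
every cell with few non-reference values. The cancellation is arranged for one kind of cell at a time, and
the resulting models are then multiplied.

A \emph{layer} is a model of $G$ together with real functions $g_m$, $m\in\Db$, where $g_m$ depends only on
$m$ and its observed and latent parents. We write $g_\Zb:=\prod_{m\in\Zb}g_m$, and $\Ex$ and $\Ex_\xb$ for
expectations without and with the intervention. The first lemma adapts the parity models that witness a
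hedge in \cite{shpitserpearl2006}.

\begin{lemma}[A cancelling layer]\label{lem:layer}
Let $\Bb$ be a block of $\Fb$ with $\lambda(\Bb)>|\Fb|$, let $\Lb:=(\Bb\cap\Ss)\setminus\Fb$, and let
$\Wb\subseteq\Vb\setminus\Lb$. There is a layer with rational parameters, and with $g_m=1$ for $m\notin\Bb$,
such that
\begin{enumerate}[label=(\alph*),nosep]
\item $\Ex[g_\Bb\,\one(\Wb=\ab)]=0$ for every $\ab$ that has reference values outside $\Fb$, and
\item $\Ex_\xb[g_\Bb\,\one(\Yb=\yb)]>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A derivation that stops.} Put $\Pb:=\Pa(\Bb)\setminus\Bb$ and
$\Mb:=\Lb\cup\bigl(\Vb\setminus(\Bb\cup\Pb\cup\Wb)\bigr)$, so that $\Mb$ is disjoint from $\Pb\cup\Wb$. Call an
edge of $G$ a \emph{link} if it is bidirected or has its tail in $\Mb$. Starting from $\Tb=\Vb$, delete from
$\Tb\setminus\Bb$, as long as possible, either a vertex of $\Fb\cup\Mb$ with no child in $\Tb$ (a sum step) or a
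nonempty set with no link to the rest of $\Tb$ (a split step).

Suppose that this reaches $\Bb$, and let $v\notin\partial\Bb$ be charged in the resulting derivation. Then $v$
is deleted by a sum step or lies in $\Bb\cap\Ss$, so $v\in\Fb\cup\Mb$. Some child of $v$ was split off, and $v$
remained in $\Tb$ at that step. The edge between them is thus not a link, and $v\in\Fb$. As
$\partial\Bb\subseteq\Fb$, this contradicts $\lambda(\Bb)>|\Fb|$.

The process therefore stops with $\Tb':=\Tb\setminus\Bb$ nonempty. Let $\Ob:=\Tb'\setminus\Mb$, which lies in
$\Pb\cup\Wb$, and call $o\in\Ob$ \emph{pinned} if $o\in\Pb$ or $o\notin\Fb$. Since no step is possible:
\begin{enumerate}[label=(\arabic*),nosep]
\item every vertex of $\Tb'$ is joined to $\Bb$ by a path of links in $\Tb$;
\item every vertex of $\Tb'$ with no child in $\Tb'$ is a pinned vertex of $\Ob$, because either it has a child
  in $\Bb$, or it has no child in $\Tb$ and lies outside $\Fb\cup\Mb$.
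\end{enumerate}
A \emph{channel} is a directed path in $\Tb'$ that ends in $\Ob$ and has its interior in $\Mb$. By (2), we can
choose a channel from each $v\in\Tb'\cap\Mb$ to a vertex $\phi(v)\in\Ob$, and from each unpinned $o\in\Ob$ to
another vertex $c(o)\in\Ob$. Put $\phi(o):=o$ on $\Ob$, and $\phi(v):=\star$ on $\Bb$, where $\star$ is a new
symbol. Regard a link between $u,v\in\Tb$ as an edge between $\phi(u)$ and $\phi(v)$. By (1), some links form a
spanning tree $\mathcal T$ of $\Ob\cup\{\star\}$. An edge of $\mathcal T$ at $\star$ is a link between $\Bb$ and
$\Tb'$. Since $\Pb\cap\Mb=\emptyset$, its carrier is latent or lies in $\Lb$.

\emph{The model.} Every variable is a vector of signs $\pm1$, empty unless we give it coordinates, and its
reference value has all signs $+1$. A \emph{noise} is a fresh independent sign of mean $1/2$. For each
$e\in\mathcal T$, give the carrier of $e$ a fresh fair sign $\xi_e$, and send it to each end of $e$ in $\Ob$,
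along the link and the chosen channels. To send a sign means that each intermediate vertex, which lies in
$\Tb'\cap\Mb$, receives a new coordinate, equal to the preceding one times a noise. Each $o\in\Ob$ is a single
sign, and if it is unpinned it is sent to $c(o)$. The value of $o$ is the product of all the signs that reach
it, times a noise. All mechanisms are positive, and given the $\xi_e$ the distribution of $\Ob$ is
\[
  2^{-|\Ob|}\prod_{o\in\Ob}\Bigl(1+\rho_o\,o\prod_{o':\,c(o')=o}o'\prod_{e\ni o}\xi_e\Bigr),
\]
where each $\rho_o$ is a power of $1/2$. Put $\rho:=\prod_o\rho_o$ and $\xi_\star:=\prod_{e\ni\star}\xi_e$. In
the expansion of the product, the term of a subset $\Ob'\subseteq\Ob$ contains the $\xi_e$ of the edges with
exactly one end in $\Ob'$. As $\mathcal T$ is connected, their product is empty only for $\Ob'=\emptyset$ and is
$\xi_\star$ only for $\Ob'=\Ob$. In the latter term every unpinned sign appears twice. Hence, for every value
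$\mathbf o$ of $\Ob$,
\begin{equation}\label{eq:cancel}
  \Ex\bigl[(1-\xi_\star/\rho)\,\one(\Ob=\mathbf o)\bigr]=2^{-|\Ob|}\Bigl(1-\prod_{o\text{ pinned}}o\Bigr).
\end{equation}

\emph{The functions.} Choose a spanning tree of $\Bb$ in $H_\Fb$, and for each of its edges $e$ give the
carrier, which is latent or lies in $\Lb$, a fresh fair sign $\zeta_e$. For $m\in\Bb$, let $\xi_m$ be the product
of the $\xi_e$ over the links of $\mathcal T$ that have $m$ as an end. Choose rationals $\kappa_m$ with product
$-1/\rho$, and put
\[
  g_m:=\Bigl(1+\kappa_m\,\xi_m\prod_{e\ni m}\zeta_e\Bigr)\,\one(\text{all parents of $m$ in $\Ob$ equal $+1$}).
\]
No mechanism reads the $\zeta_e$, and they are stored outside $\Wb\cup\Yb$, so in (a) and (b) we may average over
them first. Only the empty and the full subset of $\Bb$ survive, and $g_\Bb$ is replaced by
\[
  (1-\xi_\star/\rho)\,\one(\Pb\cap\Ob=+1).
\]
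The only variables of $\Wb$ that have coordinates are those in $\Ob$. The event that $\Wb=\ab$ and
$\Pb\cap\Ob=+1$ is therefore empty, or has the form $\Ob=\mathbf o$ with every pinned sign equal to $+1$. Now
\eqref{eq:cancel} gives (a).

For (b), a link between $\Bb$ and $\Tb'$ has its end in $\Tb'$ outside $\Db$, since otherwise it would be an edge
of $H_\Fb$ leaving the block $\Bb$. No mechanism of $\Db$ thus reads a sign $\xi_e$ with $e\ni\star$. Under the
intervention, $\Db$ is generated by its own mechanisms from $\xb$ and the latent variables. The sets $\Yb$ and
$\Pb\cap\Ob$ lie in $(\Db\cup\Xb)\setminus\Lb$, and so are independent of the fair sign $\xi_\star$. The
expectation in (b) is then the interventional probability that all their signs are $+1$, which is positive.
\end{proof}

Fix $k$ and any component $\Dz$ of $H$. Take one layer from Lemma~\ref{lem:layer} for every triple
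$(\Fb,\Bb,\Wb)$ in which $|\Fb|\le k$, the block $\Bb\subseteq\Dz$ of $\Fb$ is not cheap, and $\Wb$ avoids
$(\Bb\cap\Ss)\setminus\Fb$. Add a \emph{parity layer}, modelled on the construction of Cai, F\"urer and Immerman
\cite{cfi1992}. In it all variables are independent, and the carrier of each edge $e$ of $H[\Dz]$ stores a number
$\sigma_e$, as follows.
\begin{itemize}[leftmargin=*,nosep]
\item A latent carrier stores a fair sign.
\item A variable $s\in\Ss\cap\Dz$ carries $j\ge1$ edges. Its vector $(\sigma_e)$ is uniform on
  $\{\pm1\}^j\cup\{\mathbf 0\}$, with reference value $\mathbf 0$.
\item A variable $y\in\Yb\cap\Dz$ is a fair sign $\sigma_y$, with reference value $+1$.
\end{itemize}
The other variables are constant. For $m\in\Dz$, the function $g_m$ of this layer is the product of the $\sigma_e$
over all the edges of $H$ at $m$, multiplied by $\sigma_m$ if $m\in\Yb$.

Run all these layers independently, so that the value of a variable is the tuple of its values in the layers, and
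likewise its reference value. Let $\theta_v$ be the mechanisms of this product, and $G_m$ the product of the $g_m$
over all layers. Fix a rational $\varepsilon>0$ with $\varepsilon|G_m|<1$ for all $m\in\Dz$. For
$\eta\in\{\pm1\}^{\Dz}$, replace $\theta_m$ by
\[
  \theta_m\,(1+\varepsilon\,\eta_m\,G_m),\qquad m\in\Dz .
\]
This is again a positive mechanism, because the parity factor of $G_m$ has mean zero over the parity coordinate
of $m$, on which no other factor depends. Call the resulting model $P^\eta$. Expanding the product of the
mechanisms gives, for an assignment $\ab$ to a set $\Wb$,
\begin{equation}\label{eq:expand}
  P^\eta(\ab)=\sum_{\Zb\subseteq\Dz}\varepsilon^{|\Zb|}\prod_{m\in\Zb}\eta_m\prod_{\text{layers}}
  \Ex\bigl[g_\Zb\,\one(\Wb=\ab)\bigr],
\end{equation}
where each layer reads its own coordinates of $\ab$. Since $\Xb\cap\Dz=\emptyset$, the same expansion holds under
the intervention, with $\Ex_\xb$ in place of $\Ex$.

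\begin{proposition}\label{prop:models}
The models $P^\eta$ have the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item If $|\Fb|\le k$ and $\ab$ has reference values outside $\Fb$, the term of $\Zb$ in \eqref{eq:expand} vanishes
  unless $\Zb$ is a union of cheap blocks of $\Fb$.
\item $P^\eta(\yb\mid\hat\xb)=\alpha_0+\alpha_1\prod_{m\in\Dz}\eta_m$, where $\alpha_0$ and $\alpha_1>0$ do not
  depend on $\eta$.
\item If two vertices of $\Dz$ lie in the same block of $\Fb$, changing the sign of $\eta$ at both changes the
  observational distribution only by permutations of the non-reference values of variables outside $\Fb$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Suppose that an edge $e$ of $H_\Fb$ has exactly one end in $\Zb$, so that $g_\Zb$ contains $\sigma_e$ once in the
parity layer. If the carrier of $e$ is in $\Wb$, it has its reference value and $\sigma_e=0$. Otherwise the change
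$\sigma_e\mapsto-\sigma_e$ preserves the distribution and the event, and negates $g_\Zb$. In both cases the term
vanishes. Let $\Zb$ then be a union of blocks, one of which, $\Bb$, is not cheap. If $\Wb$ contains some
$s\in(\Bb\cap\Ss)\setminus\Fb$, then $g_s=0$ in the parity layer. If not, the layer $(\Fb,\Bb,\Wb)$ has
$g_\Zb=g_\Bb$, and contributes the factor $0$ by Lemma~\ref{lem:layer}(a).

(ii) No variable of $\Xb\cup\Yb$ carries an edge of $H$, and $\Dz$ is connected. The same change of sign therefore
leaves only $\Zb=\emptyset$ and $\Zb=\Dz$. For $\Dz$, the parity layer contributes
$\Ex[\prod_e\sigma_e^2\,\one(\Yb=\yb)]>0$, and every other layer a positive factor by Lemma~\ref{lem:layer}(b).

(iii) The change $\sigma_e\mapsto-\sigma_e$ permutes the values of the carrier of $e$, fixing its reference value
if it is observed. It preserves every $\theta_v$, and negates $G_m$ exactly at the two ends of $e$. Apply it to the
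edges of a path in $H_\Fb$ between the two vertices.
\end{proof}

Any model can be \emph{enlarged} to bigger state spaces. For each observed variable, choose a map from the new
values onto the old ones that preserves the reference value. Let the variable draw its old value and then a
uniformly random preimage, and let its children read only the old value. Every new cell, and the new effect, is
the corresponding old quantity divided by a product of sizes of preimages.

\section{The procedure}
\label{sec:algo}

The upper bound follows a plan from the leaves to the root. Algorithm~\ref{alg:eval} applies \eqref{eq:merge} at an
inner node. At a leaf it marginalises the uncharged summation variables in $P$, and then follows the derivation,
keeping one factor $q_v$ for each remaining vertex as in \cite{tianpearl2003}. Charged variables are written as
indices, and all other variables that appear take their reference values.

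\begin{algorithm}[htbp]
\caption{The table $K_\Ab$ of a node of a plan, given an optimal derivation for each leaf.}\label{alg:eval}
\begin{algorithmic}[1]
\Function{Evaluate}{$\Ab$}
  \If{$\Ab$ has children $\Ab_1,\dots,\Ab_r$}
    \State \Return $\sum_{(\bigcup_i\partial\Ab_i)\setminus\partial\Ab}\prod_i\textsc{Evaluate}(\Ab_i)$
  \EndIf
  \State $\Fb\gets$ the charged set;\ \ $\Mb\gets\Vb\setminus(\Rb\cup\Fb\cup(\Ab\cap\Yb))$;\ \ $\Tb\gets\Vb$
  \State $q_v\gets P(v\mid\{u\notin\Mb:u<v\})$ for $v\notin\Mb$;\ \ $q_v\gets1$ for $v\in\Mb$
  \For{each step of the derivation}
    \If{it is a sum step that deletes some $z\in\Fb$}
      \State $p_v\gets\sum_z\prod_{u\in\Tb,\,u\le v}q_u$ for all $v\in\Tb$ with $v\ge z$
      \State $q_v\gets p_v/p_{v^-}$ for all $v\in\Tb$ with $v>z$ \Comment{$v^-$: the predecessor of $v$ in $\Tb$}
    \EndIf
    \State remove the deleted vertices from $\Tb$
  \EndFor
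  \State \Return $\sum_{(\Fb\cap\Ab)\setminus\partial\Ab}\prod_{v\in\Ab}q_v$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:algo}
For a plan of cost $k$ for $\Db$, Algorithm~\ref{alg:eval} writes a formula of width at most $k$ that identifies the
query. If every variable has at most $d$ values, the formula is evaluated from the cells with $O(n^3d^k)$ arithmetic
operations, repeated subformulas being computed once.
\end{proposition}

\begin{proof}
Inner nodes are correct by \eqref{eq:merge}. At a leaf, no vertex of $\Mb$ lies in $\Rb$ or has a child in $\Rb$, by
Definition~\ref{def:deriv}. Write $\Tb^v:=\{u\in\Tb:u\le v\}$ and $K(\Tb):=\sum_{\Mb\cap\Tb}Q[\Tb]$. We show that
throughout the loop
\[
  \prod_{u\in\Tb^v}q_u=K(\Tb^v)\qquad\text{for every }v\in\Vb .
\]
The right-hand side has no argument in $\Mb$, because a vertex of $\Mb$ outside $\Tb^v$ follows $v$ or was deleted by a
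sum step. Initially the identity is the chain rule for $P(\Vb^v\setminus\Mb)$.

By (Q1), a sum step that deletes $z\in\Mb$ changes no $K(\Tb^v)$, and hence none of the remaining factors, which are
ratios of consecutive $K(\Tb^v)$. A sum step that deletes $z\in\Fb$ replaces $K(\Tb^v)$ by $\sum_zK(\Tb^v)$ for
$v\ge z$, as the algorithm does. If a split step deletes $\Tb''$ and keeps $\Tb'$, no variable of $\Mb$ is an argument
of $Q[(\Tb'')^v]$, so that (Q2) gives $K(\Tb^v)=K((\Tb')^v)\,Q[(\Tb'')^v]$. The last factor cancels in the ratio that
belongs to a vertex of $\Tb'$, and the factors of $\Tb'$ are unchanged.

At the end the product is $K(\Ab)$. The variables of $\Xb\cup\Yb$ that are arguments of $Q[\Ab]$ lie in
$\Rb\cup(\Ab\cap\Yb)$ and are not charged, so they have their values in the query. The last line thus returns $K_\Ab$.
Only one index for each charged variable has been used.

We may assume that no node is empty or has a single child, so that the plan has at most $2n$ nodes. Each node takes
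$O(n^2)$ operations on tables with at most $d^k$ entries.
\end{proof}

By Example~\ref{ex:tw}, finding an optimal plan is NP-hard in general. It takes polynomial time when the width is
bounded, as the next proposition, proved in Appendix~\ref{app:plan}, states.

\begin{proposition}[Cost of finding a plan]\label{prop:find}
In time $n^{O(k+1)}$ one can decide whether $\omega\le k$ and, if so, find a plan of cost at most $k$ with optimal
derivations for its leaves.
\end{proposition}

\section{Soundness and completeness}
\label{sec:sc}

The procedure is sound by Proposition~\ref{prop:algo}. We now show that no identity among the cells, whatever its
origin, leads to a narrower formula. The proof applies to a larger class of computations, the symmetric circuits of
\cite{andersondawar2017}, here with arbitrary gates.

Let every observed variable have $d$ values. A \emph{circuit} is a finite acyclic network of gates and labelled wires,
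with one output gate. An input gate holds a cell, and any other gate computes an arbitrary function of the multiset of
pairs (label, value) on its incoming wires. Its \emph{size} is the number of gates and wires. Let $\Gamma$ be the group
that permutes, separately for each variable, its $d-1$ non-reference values. The circuit is \emph{symmetric} if $\Gamma$
acts on it by automorphisms that preserve functions and labels and fix the output, with $\gamma\in\Gamma$ sending an
input $P(\ab)$ to an input $P(\gamma\ab)$. A formula gives a symmetric circuit, with one gate for each subformula and
each value of its free indices. So does an expression that takes maxima or medians over indices.

\begin{theorem}[The least width]\label{thm:main}
Consider an identifiable query, in the models of Section~\ref{sec:setting}.
\begin{enumerate}[label=(\roman*),nosep]
\item The least width of a formula that identifies it is $\omega$.
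\item There is a $d_0$, depending on the graph and the query, such that for all $d\ge d_0$ the smallest symmetric circuit
  that computes $\eff$ in every model with $d$ values per observed variable has size at least $(d-1)^\omega$ and at most
  $O(n^3d^\omega)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are Proposition~\ref{prop:algo}. For the lower bounds let $\omega\ge1$, $k:=\omega-1$ and $d\ge6$. Let
$\Gamma_v$ be the group of even permutations of the non-reference values of $v$. The \emph{support} of a gate or wire $z$
is
\[
  \supp z:=\{v\in\Vb:\ \Gamma_v\text{ does not fix }z\}.
\]
Supports are constant on orbits, since $\Gamma_v$ is normal in $\Gamma$. The support of a wire contains the supports of
its ends, and the cell of an input gate has reference values outside its support.

\emph{Some support has at least $\omega$ elements.} Suppose that in a correct symmetric circuit all supports have at most
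$k$ elements. Take $\Dz$ and $\beta$ from Proposition~\ref{prop:haven}, and the models $P^\eta$ for $k$ and $\Dz$. For $d$
large, enlarge them to $d$ values, giving every non-reference value exactly two preimages. The permutations in
Proposition~\ref{prop:models}(iii) then lift to even permutations. Write $P^+$ for the model with all $\eta_m=+1$, and
$P^m$ for the model whose only negative sign is at $m$. We prove, by induction over the gates $h$, that
\begin{equation}\label{eq:inv}
  h\text{ has the same value on }P^+\text{ and on }P^m\quad\text{for every }m\in\beta(\supp h).
\end{equation}
For an input gate, every term of \eqref{eq:expand} with $m\in\Zb$ vanishes by Proposition~\ref{prop:models}(i), because
the block $\beta(\supp h)$ is not cheap.

For another gate $h$, let $\Fb:=\supp h$ and $m\in\beta(\Fb)$. Group the incoming wires by their support, and consider the
group with support $\Fb'\supseteq\Fb$. Choose $m'\in\beta(\Fb')$. This vertex lies in $\beta(\supp h')$ for the source $h'$
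of every wire of the group, so by induction these wires carry the same values on $P^+$ and on $P^{m'}$. Moreover, $m$ and
$m'$ both lie in $\beta(\Fb)$. By Proposition~\ref{prop:models}(iii), some $\gamma\in\prod_{v\notin\Fb}\Gamma_v$ satisfies
$P^m(\ab)=P^{m'}(\gamma\ab)$ for all $\ab$, so that the value of any wire on $P^m$ is the value of its image under $\gamma$
on $P^{m'}$. Since $\gamma$ fixes $h$, it permutes the wires of the group, preserving their labels. The group thus carries
the same multiset on $P^m$, $P^{m'}$ and $P^+$. This holds for every group, which proves \eqref{eq:inv}.\footnote{Moving
the negative sign along the escape route of a robber is the method of Dawar and Richerby \cite{dawarricherby2007} for
counting logics.}

The output therefore has the same value on $P^+$ and on $P^m$, for $m\in\beta(\emptyset)$. The two effects differ by
Proposition~\ref{prop:models}(ii), a contradiction.

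\emph{Formulas.} In the circuit of a formula, each gate and each wire is determined by its place in the formula and the
values of the free indices of one subformula. Its support has at most as many elements as there are such indices. This
proves (i).

\emph{Size.} Let $|\supp z|\ge\omega$, and let $\Delta$ be the stabiliser of $z$ in $\prod_v\Gamma_v$. If $\Delta$ projects
onto $\Gamma_v$ for some $v\in\supp z$, then $\Delta\cap\Gamma_v$ is a proper normal subgroup of the simple group $\Gamma_v$.
It is thus trivial, and the orbit of $z$ has at least $(d-1)!/2$ elements, which exceeds $(d-1)^\omega$ for large $d$.
Otherwise, for each $v\in\supp z$, the projection of $\Delta$ is a proper subgroup of the alternating group $\Gamma_v$, and
has index at least $d-1$. As $\Delta$ lies in the product of its projections, the orbit has at least $(d-1)^\omega$ elements.
\end{proof}

For instance, by Example~\ref{ex:small}, no formula computes the front-door effect with one index at a time.

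\section{The tractable classes of queries}
\label{sec:dich}

Theorem~\ref{thm:main} does not cover computations that distinguish between the values of a variable, such as those based
on fast matrix multiplication. This section shows that $\omega$ still separates polynomial from superpolynomial cost for
arbitrary deterministic computations, provided that the cells are chosen before they are read. Here a query includes its
graph.

\begin{definition}\label{def:evaluator}
An \emph{evaluator} for a class $\Qq$ of identifiable queries is a deterministic algorithm with two phases. Given a query in
$\Qq$ and a number $d$, it lists cells for variables with values $1,\dots,d$ and reference value $1$. It then receives the
values of these cells in a model with rational $P$, as fractions of total length $b$, and returns $\eff$. It is
\emph{polynomial} if the first phase takes time polynomial in $n,d$ and the second in $n,d,b$. It is \emph{fixed-parameter}
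if the phases take time at most $fd^c$ and $f(d+b)^c$, for a constant $c$ and a computable function $f$ of the query.
\end{definition}

\begin{theorem}[The dichotomy]\label{thm:dich}
Assume $\mathrm{FPT}\neq\mathrm{W}[1]$. For a recursively enumerable class $\Qq$ of identifiable queries, the following are
equivalent:
\begin{enumerate}[label=(\roman*),nosep]
\item $\omega$ is bounded on $\Qq$;
\item $\Qq$ has a polynomial evaluator;
\item $\Qq$ has a fixed-parameter evaluator.
\end{enumerate}
\end{theorem}

A \emph{constraint problem} on a graph $J$ gives, for each edge, a set of allowed pairs in $[N]^2$, where
$[N]:=\{1,\dots,N\}$, and asks whether some assignment of values to the vertices is allowed on every edge. We use the
following theorem \cite{gss2001,grohe2007}, see also \cite{marx2010}: \emph{if the constraint problems on a recursively
enumerable class of graphs of unbounded treewidth can be decided in time $f(J)N^{O(1)}$, with $f$ computable, then
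$\mathrm{FPT}=\mathrm{W}[1]$.}

To reduce such a problem to a query, we must supply the cells that the evaluator asks for, and these could be as hard to
compute as the effect. The next lemma finds a place for the problem of which every cheap piece sees only a bounded part.

\begin{lemma}\label{lem:uncross}
Fix $k$, and let a component $\Dz$ of $H$ be a union of cheap pieces. Then $\Dz$ has a partition into cheap pieces such that,
if $\Cb$ is the union of their boundaries, at most $k^2+2k$ variables of $\Cb$ occur in any cheap piece $\Bb\subseteq\Dz$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:submod}, with $r=1$, $\Nb=\Ab$ and $\Zb=\Db\setminus\Bb$, gives
\[
  \delta(\Ab\setminus\Bb)+\delta(\Bb\setminus\Ab)\le\delta(\Ab)+\delta(\Bb).
\]
A cheap piece $\Bb$ can be added to a family of disjoint cheap pieces as follows. As long as some member $\Ab$ satisfies
$\delta(\Bb\setminus\Ab)<\delta(\Bb)$, subtract $\Ab$ from $\Bb$. This happens at most $k$ times and leaves a piece $\Bb'$. By
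the inequality, every member then has $\delta(\Ab\setminus\Bb')\le\delta(\Ab)$. Replace each $\Ab$ by $\Ab\setminus\Bb'$, and add
$\Bb'$. The new pieces are disjoint, they are cheap by Lemma~\ref{lem:hered}, and they cover the old ones and $\Bb$. Repeating
this gives a partition of $\Dz$ into cheap pieces.

Choose such a partition with $|\Cb|$ least, and add a cheap $\Bb\subseteq\Dz$ to it. The new union of boundaries lies in
$\Cb\cup\partial\Bb'$, so it gains at most $k$ variables. Let $j$ variables of $\Cb$ occur only in $\Bb$. A variable of $\Cb$ is
on the boundary of every member in which it occurs, so at most $k^2$ of them occur in a subtracted member. The others occur only
in $\Bb'$, and lie on no new boundary. Minimality gives $j-k^2\le k$. Any further variable of $\Cb$ that occurs in $\Bb$ lies in
$\partial\Bb$, which has at most $k$ elements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
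If $\omega\le k$ on $\Qq$, Propositions~\ref{prop:find} and~\ref{prop:algo} give an evaluator with polynomially many arithmetic
operations. The numbers have polynomial length. At a leaf there are at most $k$ summations in succession, each multiplying the
length by at most $O(nd)$, and above the leaves the product of the denominators of all entries of the leaf tables is a common
denominator. Hence (i) implies (ii), which clearly implies (iii).

Assume (iii), with an integer $c\ge1$, and put $k:=2c$. Below, $f$ stands for computable functions of the query. Call a cell
\emph{short} if it has at most $k$ non-reference values.

\emph{Short cells suffice.} Consider a rational model with at most $t$ values per observed variable, where we increase $t$ if
necessary so that $t>2^{n+c}f$. Run the first phase with $d=t^2+1$; it lists at most $2^cft^{2c}$ cells. Divide the non-reference
values of each variable into $t$ groups of size $t$, and choose one group for each variable, independently and uniformly. Count the
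pairs formed by a listed cell and $k+1$ of its variables whose values all lie in the chosen groups. The expected count is at most
$2^{n+c}ft^{2c}/t^{k+1}<1$. Fixing the groups one variable at a time, without increasing the conditional expectation, finds a choice
with no such pair in time $ft^{O(1)}$.

Enlarge the model to $d$ values, with all preimages of non-reference values inside the chosen groups. Every listed cell is then a
known multiple of a short cell of the original model. The evaluator therefore computes the effect in the original model from its
short cells, in time $f$ times a polynomial in $t$ and their length.

\emph{A class of graphs.} Let $\Dz$ be a component of $H$. If some $m\in\Dz$ lay in no cheap piece contained in $\Dz$, changing
$\eta_m$ would change the effect and no short cell, by Proposition~\ref{prop:models}. This is impossible, so
Lemma~\ref{lem:uncross} applies and gives a set $\Cb$. A block $\Bb\subseteq\Dz$ of $\Cb$ lies in a member $\Ab$ of the partition. The
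variables of $\Cb$ that occur in $\Bb$ are exactly those of $\partial\Bb$, and $\partial\Bb\subseteq\partial\Ab$, so that $\Bb$ is cheap.
Let $J$ be the graph on $\Cb$ that Lemma~\ref{lem:tw} associates with these blocks. Then $\Dz$ has a plan of cost at most
$\max\{k,\tw(J)+1\}$.

Suppose that $\omega$ is unbounded. The graphs $J$, computed for all queries in $\Qq$ and all components, then form a recursively
enumerable class of unbounded treewidth. Given a constraint problem on one of them, we find a corresponding query and component by
enumeration.

\emph{The problem as a layer.} Add one more layer to the construction of Section~\ref{sec:cancel}. In it all variables are independent
and uniform. Each $s\in\Cb$ takes a value in $[N]$. For each block $\Bb\subseteq\Dz$ of $\Cb$, each carrier of an edge of $H_\Cb$ in $\Bb$
takes a value in $[N]^{\partial\Bb}$. All other variables, including those of $\Xb\cup\Yb$, are constant. For $m\in\Bb$, let $g_m$ be the
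indicator that some assignment to $\partial\Bb$ is allowed on all edges within $\partial\Bb$ and agrees with the values of $m$ and of its
observed and latent parents.

Vertices adjacent in $H_\Cb$ read a common carrier. Hence $g_\Bb=1$ exactly when the values of the variables of $\partial\Bb$ are allowed
and all carriers in $\Bb$ hold a copy of them. It follows that $\Ex_\xb[g_{\Dz}]>0$ in this layer if and only if the problem has a
solution. Take all $\eta_m=+1$ and the same $\varepsilon$. Expansion \eqref{eq:expand} and Proposition~\ref{prop:models}(i) remain valid,
and the effect becomes $\alpha_0+\alpha_1\Ex_\xb[g_{\Dz}]$, where $\alpha_0$ and $\alpha_1>0$ are computable from the query. The effect
thus decides the problem. Every observed variable has at most $fN^k$ values.

\emph{Computing the short cells.} Let $\ab$ be short, with non-reference values exactly on $\Fb$. In \eqref{eq:expand}, the factors of the
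old layers are computed in time $f$. By Proposition~\ref{prop:models}(i), the factor of the new layer is needed only when $\Zb$ is a union of
cheap blocks of $\Fb$. The nonconstant variables read by two of these blocks lie in $\Fb$ and are fixed by $\ab$, so the expectation of
$g_\Zb$ given $\ab$ is a product over the blocks.

For one block, enumerate the values of the at most $k^2+2k$ variables of $\Cb$ that occur in it. The remaining conditions require some
carriers to be equal, and restrict the values of single carriers. Their probability is a product over the classes of equal carriers, and each
class has at most $N^k$ values to try. A short cell is therefore computed exactly in time $fN^{O(k^2)}$.

As $k$ is a constant, the constraint problem is decided in time $f(J)N^{O(1)}$, so that $\mathrm{FPT}=\mathrm{W}[1]$. This contradiction
proves (i).
\end{proof}

\section{Conclusion}
\label{sec:concl}

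A summation in a causal effect can be handled in two ways. It can be absorbed by a marginal of $P$, when no factor that depends on its
variable is divided out, or it can be carried out explicitly, at the price of an open index. A plan records these choices, and
Theorem~\ref{thm:main} shows that the best plan is as narrow as any formula that is valid for all state spaces. Conditional independences,
Verma constraints and further operations offer no improvement on it. The same number gives the exponent of the size of symmetric circuits and,
if $\mathrm{FPT}\neq\mathrm{W}[1]$, decides which recursively enumerable classes have polynomial evaluators.

The lower bounds use state spaces that are large compared with the graph, and they do not determine the cost for binary variables. They concern
exact evaluation for positive distributions, so approximation and sparse empirical tables \cite{dechter2025} lie outside their scope. We also
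leave open whether Theorem~\ref{thm:dich} holds for algorithms that choose each cell after reading the previous ones.

\appendix

\section{Finding a plan}
\label{app:plan}

This appendix proves Proposition~\ref{prop:find}. We first decide whether a piece is cheap (Appendix~\ref{app:leaf}), and then assemble the plan
(Appendix~\ref{app:tree}).

\subsection{The leaves}\label{app:leaf}

To decide whether $\lambda(\Ab)\le k$, enumerate the sets $\Fb_0$ with $\partial\Ab\subseteq\Fb_0\subseteq\partial\Ab\cup(\Ab\cap\Ss)$ and the lists
$z_1,\dots,z_r$ of distinct vertices outside $\Ab$, with $|\Fb_0|+r\le k$. The list is meant to hold the charged vertices that are deleted by sum
steps, in their order of deletion. Let $\ell(v)$ be the largest $i$ such that a directed path, possibly of length zero, leads from $v$ to $z_i$ and
contains no other listed vertex; put $\ell(v)=0$ if there is none. For $\Nb\subseteq\Vb\setminus(\Ab\cup\Pa(\Ab))$ and
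$\Rb:=\Vb\setminus(\Ab\cup\Nb)$, consider the following conditions.
\begin{enumerate}[label=(N\arabic*),leftmargin=*]
\item $\Nb$ contains the list, and every vertex outside $\Ab$ that is a child of $(\Ab\cap\Ss)\setminus\Fb_0$ or has a bidirected edge to $\Ab$.
\item If $v\in\Nb$ is not listed, all its children lie in $\Nb$.
\item If $v\in\Nb$ is a child of $z_i$, or has a bidirected edge to a c-component of $G[\Rb]$ that contains a child of $z_i$, then $\ell(v)<i$.
\end{enumerate}

A derivation with at most $k$ charged variables satisfies these conditions for the corresponding $\Fb_0$ and list, with $\Nb$ the set deleted by sum
steps. Indeed, (N1) and (N2) hold because an uncharged summed variable has no child in $\Rb$, and a bidirected neighbour of $\Ab$ cannot be split off.
By (N2), a vertex $v\in\Nb$ with $\ell(v)\ge1$ is deleted no earlier than $z_{\ell(v)}$. A c-component of $G[\Rb]$ is deleted within one split step,
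after its bidirected neighbours in $\Nb$. The vertex $v$ in (N3) is therefore deleted before $z_i$, which gives $\ell(v)<i$.

Conversely, suppose that the conditions hold. For $i=0,\dots,r$, delete $z_i$ if $i\ge1$; then delete the other vertices of $\Nb$ with $\ell=i$, in
decreasing topological order; then split off every c-component of $G[\Rb]$ that has no bidirected neighbour left. The deletion of $z_i$ is a sum step by
(N3). The other deletions are sum steps by (N2), since the children of an unlisted vertex $v$ have $\ell\le\ell(v)$. By (N1), all of $\Rb$ is eventually
split off, and by (N1) and (N2) only $\Fb_0$ and the list can be charged.

To find $\Nb$, start from $\Vb\setminus(\Ab\cup\Pa(\Ab))$, and repeatedly remove a vertex $v$ that violates (N2) or (N3). Such a vertex violates the same
condition in every smaller set that contains it, so every solution remains inside the current set. A solution thus exists if and only if the final set
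satisfies (N1). The whole test takes time $n^{O(k+1)}$, and running it for $0,\dots,k$ gives an optimal derivation of any cheap piece.

\subsection{The tree}\label{app:tree}

There are $n^{O(k+1)}$ blocks of sets with at most $k$ elements. Mark such a block if it is cheap, or if it is a union of marked blocks of a single set
$\Fb$ with $|\Fb|\le k$, and repeat until nothing changes. The marking provides each marked block with a plan of cost at most $k$. If all components of
$H$ are marked, their plans combine into one for $\Db$.

Conversely, take a plan for $\Db$ of cost at most $k$. Every node $\Ab$ has $\delta(\Ab)\le k$, and we show by induction that each block
$\Bb\subseteq\Ab$ of $\partial\Ab$ is marked. At a leaf, $\partial\Bb\subseteq\partial\Ab$, so $\Bb$ is cheap by Lemma~\ref{lem:hered}. At an inner node,
$\Bb$ is a union of blocks of $\Fb:=\bigcup_i\partial\Ab_i$. Each of them lies in some $\Ab_i$ and is a block of $\partial\Ab_i$, because the variables of
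$\Fb\setminus\partial\Ab_i$ do not occur in $\Ab_i$. They are marked by induction, and so is $\Bb$. At the root this says that all components of $H$ are
marked. \qed

\end{document}
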